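# Model Minimization with Restricted Block Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model minimization for Markov decision processes (MDPs) when every block of states must be written in a restricted language, such as conjunctions or Horn formulas. A restriction of this kind forces extra splitting, and one would like to split about as little as the language allows. We show that this is intractable for *every* language that is closed under fixing variables and fails to express some set.

For deterministic factored MDPs with $n$ boolean variables and any fixed $0<\varepsilon<1$, it is NP-hard to distinguish two cases. In the first, some decision tree with at most $n^{(\log n)^\varepsilon}$ leaves is a homogeneous partition. In the second, every homogeneous partition in the language has at least $(1-1/n)2^n$ blocks. The MDPs have descriptions of size at most $n^{(\log n)^\varepsilon}$, and in both cases the unrestricted minimal model has four states.

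For tabulated MDPs we obtain a dichotomy among the languages that contain the conjunctions and are closed under fixing variables. The least number of blocks is computable in polynomial time if the language expresses every set. Otherwise it is NP-hard to approximate within a factor $|\mathcal Q|^{1-\varepsilon}$, where $\mathcal Q$ is the state space.

## Introduction

A planning problem with $n$ boolean variables has $2^n$ states, and many algorithms cope by treating groups of states as units. Dean and Givan (1997) gave a common account of such algorithms: blocks of states are split until the partition is homogeneous, and the blocks then serve as the states of a smaller, equivalent MDP.

Reaching the coarsest homogeneous partition may require describing arbitrary sets. Dean and Givan therefore allow *non-optimal* splitting, which divides a block more finely than necessary so that the pieces stay easy to describe. Their Theorem 5 shows that the resulting model is still correct. For partitions given by a subset of the variables, their Theorem 8 shows that there is a unique best result.

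For other restricted representations, the size of the result is left open. Each unnecessary split can force further splits among earlier states, so one cannot expect to match the minimal model. One might still hope to come near the best partition that the representation can express.

In this paper, we show that this hope fails for every incomplete block language closed under fixing variables. Even when a homogeneous decision tree of nearly polynomial size exists, it is NP-hard to recognize that the state space can be reduced by more than a $1/n$ fraction. Earlier hardness results for exact minimization come from reasoning about compact descriptions, and they disappear when the states can be enumerated. Ours holds with the minimal model known in advance, and a version of it holds for explicit tables.

The proof starts from any set that the language cannot express. From it we build a block that must be cut in at least one of two ways, either of which suffices. These choices encode solutions to individual equations. Inconsistent choices propagate backward through the dynamics until they separate almost all states.

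## Model Minimization

We consider MDPs with state space $\mathcal Q=\{0,1\}^n$, whose coordinates are called *fluents*. We call a partition of $\mathcal Q$ *homogeneous* if any two states in one block have the same rewards and, under every action, the same probability of entering each block. Agreement on rewards is thus part of our definition.

The unique coarsest homogeneous partition is the *target partition*. For a tabulated MDP it can be computed in polynomial time (Dean & Givan 1997).

In a deterministic MDP we write $\alpha(s)$ for the successor of state $s$ under action $\alpha$. The condition on transitions then says that $\alpha(s)$ and $\alpha(t)$ share a block whenever $s$ and $t$ do.[^1]

A *factored* MDP gives, for each action and fluent, a decision tree over the current state whose leaves hold the probability that the fluent is true next. The next values are independent given the state and action. Rewards are also given by decision trees. We write $|M|$ for the size of this description.

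A *homogeneous tree* is a decision tree whose leaves form a homogeneous partition. Trees never test a fluent twice on one path. Logarithms are to base two.

## Block Languages

A *restriction* of a set $B\subseteq\{0,1\}^n$ is obtained by fixing some fluents and reading $B$ as a set of assignments to the others, in their original order.

**Definition 1** *A* block language *is a family of subsets of boolean cubes that is closed under restriction. It is* complete *if it contains every subset of every cube.*

Incomplete languages include conjunctions, Horn formulas, systems of parity equations, linear inequalities and read-once formulas. For each fixed $k$, they also include $k$-CNF, DNF with $k$ terms, and ordered decision diagrams of width $k$.

**Definition 2** *A* pattern *is a nonempty set $T\subseteq\{0,1\}^d$ that is not a subcube. A partition is* $T$-free *if $T$ is not a restriction of any of its blocks.*

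Partitions into conjunctions are $T$-free for every pattern. Every incomplete language omits some pattern: if it omits $S\subseteq\{0,1\}^j$, then it also omits $(S\times\{00\})\cup(\{0,1\}^j\times\{01,10\})$. It therefore suffices to prove lower bounds for $T$-free partitions.

We allow $T$ to depend on $n$, provided that $d=O(\log n)$ and $T$ can be listed in time polynomial in $n$. Taking $T$ to be parity on $\lceil c\log n\rceil+2$ variables then covers DNF with at most $n^c$ terms per block.

**Theorem 1** *Let $T$ be a pattern and $0<\varepsilon<1$. Consider deterministic MDPs whose reward is the value of one fluent and whose target partition has four blocks. It is NP-hard to distinguish the cases*

- *Yes: some homogeneous tree has at most $g(n)$ leaves;*
- *No: every $T$-free homogeneous partition has at least $(1-1/n)2^n$ blocks.*

*This holds in each of two settings:*

*(a) $g(n)=n^{(\log n)^\varepsilon}$, and the MDP is factored with $|M|\le g(n)$;*

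*(b) $g(n)=2^{\varepsilon n}$, and the MDP is tabulated.*

All rewards and transition probabilities here are 0 or 1. The theorem is therefore unchanged if homogeneity is relaxed to allow discrepancies smaller than 1 in rewards and block probabilities.

Setting (b), applied with $\varepsilon/2$, gives the hard half of the following dichotomy. The easy half is ordinary minimization.

**Theorem 2** *Let $\mathcal L$ be a block language containing the conjunctions. Given a tabulated MDP, consider the least size of a homogeneous partition with blocks in $\mathcal L$. If $\mathcal L$ is complete, this number is computable in polynomial time. Otherwise, for every $0<\varepsilon<1$, it is NP-hard to approximate within a factor $|\mathcal Q|^{1-\varepsilon}$.*

The exponent is optimal, since the partition into single states achieves the factor $|\mathcal Q|$. The next two sections prove Theorem 1.

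## Selection Systems

We first isolate the combinatorial problem that the MDP will encode.

**Definition 3** *A* selection system *of width $K$ consists of a set $O$ of* options*, divided into nonempty* groups*, and a list of* probes*. A probe is a tuple $(W_1,\dots,W_K)$ of subsets of $O$. A* selection *contains one option from each group. The* load *of a probe is the number of indices $k$ for which $W_k$ contains a selected option. A probe of load $K$ is* full.

We use the following result of Dinur, Fischer, Kindler, Raz, and Safra (2011).

**Theorem 3 (Dinur et al.)** *For every $0<\beta<1$ there are a constant $q$ and a polynomial-time map from CNF formulas to systems of $m$ quadratic equations over a finite field $F$, with $\log|F|=\Theta((\log m)^\beta)$ and at most $q$ variables per equation, such that the following holds. If the formula is satisfiable, the equations have a common solution. Otherwise no assignment satisfies more than a fraction $2/|F|$ of them.*

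**Lemma 1** *Given such a system and an integer $K\ge4$ with $K^{5(q+1)}\le|F|$, one can construct in polynomial time a selection system of width $K$, with at most $m|F|^q$ options and $m|F|^2$ probes, such that:*

1. *if the formula is satisfiable, some selection gives every probe load at most $q$;*
2. *otherwise, every selection makes at least a fraction $1-K^{-2}$ of the probes full.*

*Proof.*[^2] If some equation has no solution, the formula is unsatisfiable. We then output one option and one probe whose sets all contain it.

Otherwise, make a group for each equation. Its options are the assignments to that equation's variables that satisfy it. Fix a map $\psi:F\to\{1,\dots,K\}$ whose fibers all have size at least $|F|/(2K)$. For each equation $c$ and each $(a,b)\in F^2$, make a probe as follows. The set $W_k$ consists of the options, from any group, that assign to some variable of $c$ a value $x$ with $\psi(ax+b)=k$.

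A common solution determines a selection that assigns only one value to each variable. Every load is then at most $q$.

Now suppose that the formula is unsatisfiable, and fix any selection. Let $L_v$ be the set of values that selected options assign to variable $v$. Put $D=|F|^{1/(q+1)}\ge K^5$. Call an equation *light* if $|L_v|\le D$ for all its variables.

Draw each variable independently and uniformly from its set $L_v$. A light equation receives its selected solution with probability at least $D^{-q}$. Hence the fraction of light equations is at most $2D^q/|F|=2/D$.

If $c$ is not light, it has a variable $v$ with $|L_v|>D$. For uniform $(a,b)$, the values $ax+b$ with $x\in L_v$ are uniform and pairwise independent. The number of them that $\psi$ sends to a given $k$ has mean $\mu\ge D/(2K)$ and variance at most $\mu$. By Chebyshev's inequality, this number is zero with probability at most $2K/D$. A union bound over $k$ shows that at most a fraction $2K^2/D$ of the probes for $c$ are not full.

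Altogether, the fraction of probes that are not full is at most
$$\frac{2+2K^2}{D}\le\frac4{K^3}\le\frac1{K^2}.\qquad\square$$

## Hard Factored MDPs

### The Construction

Fix a selection system of width $K$ with $p$ probes, and a pattern $T\subseteq\{0,1\}^d$ with $d<K$. Order the options within each group. Let $\ell$ be the least integer with
$$2^\ell\ge K^2(|O|+p).$$

The MDP has $n=1+\ell+K$ fluents:

- a fluent $G$, whose value is the reward;
- $\ell$ *address* fluents;
- *data* fluents $Z_1,\dots,Z_K$.

Give each option its own address, and deal the probes cyclically to the remaining addresses. In any state, write $y$ for the value of $(Z_1,\dots,Z_d)$ and $w$ for the value of $Z_{d+1}$. Define
$$U=\{(y,w): w=1\ \text{ or }\ y\in T\}.$$
Thus $U$ consists of a whole face of the cube, with a copy of $T$ attached beneath it.

For an option $e$, let $\langle e,y,w\rangle$ be the state with the address of $e$, the given $y$ and $w$, and all other fluents 0. A *link at $e$* is an ordered pair of states $\lambda=(\lambda_0,\lambda_1)$ of one of two kinds:

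- *vertical*: $(\langle e,y,0\rangle,\langle e,y,1\rangle)$ with $y\in T$;
- *horizontal*: $(\langle e,0^d,1\rangle,\langle e,y,1\rangle)$ with $y\ne0^d$.

These links form a connected graph on the states $\langle e,y,w\rangle$ with $(y,w)\in U$.

If $e$ is not last in its group, its horizontal links are *choice links* and its vertical links are *pass links*. If $e$ is last, all its links are choice links. Separating the ends of a choice link will select $e$. Separating the ends of a pass link will hand the decision to the next option.

Fix an option $e_0$ and a default state $o=\langle e_0,0^d,1\rangle$. There is an action $(\lambda,X)$ for every link $\lambda$ and every address or data fluent $X$. Its effect on a state $s$ depends on the address of $s$.

1. **The first option of a group.** If $(y,w)\in U$, move to $o$. Otherwise move to the state obtained from $o$ by setting $G=1$.
2. **Any other option $e$.** If $\lambda$ is a pass link at the option just before $e$, move to $\lambda_1$ when $(y,w)\in U$ and to $\lambda_0$ when $(y,w)\notin U$. For any other $\lambda$, move to $o$.
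3. **A probe $(W_1,\dots,W_K)$.** Move to $\lambda_{s(X)}$ if $X$ is an address fluent, or if $X=Z_k$ and $\lambda$ is a choice link at an option in $W_k$. Otherwise move to $o$. Here $s(X)$ is the value of $X$ in $s$.

There are at most $|O|2^{d+1}n$ actions. Under each, every next-state fluent is computed by a tree that reads the address and at most $d+1$ data fluents.

**Lemma 2** *The target partition has four blocks.*

*Proof.* Let $\chi(s)=1$ if $s$ has the address of a first option and $(y,w)\notin U$, and let $\chi(s)=0$ otherwise. Every successor has $(y,w)\in U$, so every action takes the pair of values $(G,\chi)$ to $(\chi,0)$. The partition by $(G,\chi)$ is therefore homogeneous. Its four blocks are nonempty because $T\ne\{0,1\}^d$. Every homogeneous partition refines it, since a block determines both the present reward and the next one. $\square$

### Small Trees

**Lemma 3** *If some selection gives every probe load at most $q$, there is a homogeneous tree with at most $2^{1+\ell+\max(q,d+1)}$ leaves.*

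*Proof.* The tree tests $G$ and the whole address, and then continues as follows.

- At an option before the selected one in its group, test $w$. If $w=0$, test all of $y$.
- At a selected option, test all of $y$. If $y\notin T$, test $w$.
- At an option after the selected one, stop.
- At a probe, test the fluents $Z_k$ for which $W_k$ contains a selected option.

The size bound is immediate. Say that a link is *kept* if its ends reach the same leaf. The first kind of subtree keeps all horizontal links, the second keeps all vertical links, and the third keeps all links. An option before the selected one is not last, so all choice links at unselected options are kept.

Let $s$ and $t$ reach the same leaf. They have the same reward and address. Consider an action $(\lambda,X)$.

If the address is an option at or before the selected one, the leaf determines whether $(y,w)\in U$. The two successors are then equal.

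If it is an option after the selected one, rule 2 applies. Either both successors are $o$, or both are ends of a pass link at the preceding option. That option is at or after the selected one, so the link is kept.

If it is a probe, the successors can differ only when $X$ is an untested fluent $Z_k$ and $\lambda$ is a choice link at an option in $W_k$. That option is unselected, so $\lambda$ is kept.

In every case the successors reach the same leaf. $\square$

### Large Partitions

We state the converse with a separate partition for each action, since this form is needed later. A single $T$-free homogeneous partition, used for all actions, satisfies the hypotheses.

**Lemma 4** *For each action $\alpha$, let $P_\alpha$ be a $T$-free partition on whose blocks $G$ is constant. Write $s\approx t$ if $s$ and $t$ share a block in every $P_\alpha$. Suppose that, for every $\alpha$,*
$$s,t\text{ share a block of }P_\alpha\quad\Longrightarrow\quad\alpha(s)\approx\alpha(t).\tag{1}$$
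*If every selection makes at least a fraction $1-K^{-2}$ of the probes full, then $\approx$ has at least $(1-2K^{-2})2^n$ classes.*

*Proof.* Call a link *cut* if $\lambda_0\not\approx\lambda_1$. Call an option $e$ *active* if, for some $\alpha$, no block of $P_\alpha$ contains both a state $\langle e,y,w\rangle$ with $(y,w)\in U$ and such a state with $(y,w)\notin U$. We make three observations.

*The first option of each group is active.* Rule 1 sends the two kinds of states to successors that differ on $G$, so (1) keeps them in different blocks.

*An active option has a cut link.* Let $\alpha$ witness that $e$ is active, and suppose that no link at $e$ is cut. By connectivity, one block $B$ of $P_\alpha$ contains every $\langle e,y,w\rangle$ with $(y,w)\in U$. By activity, it contains no other $\langle e,y,w\rangle$. Therefore
$$\{y:\langle e,y,0\rangle\in B\}=T.$$
This makes $T$ a restriction of $B$, a contradiction.

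*If a pass link $\lambda$ at $e$ is cut, the next option is active.* By rule 2, any action $(\lambda,X)$ sends the two kinds of states at the next option to opposite ends of $\lambda$. Now apply (1).

The last option of a group has only choice links. Following each group in order, we therefore reach an option with a cut choice link. Select one such option from each group, and call an address *full* if it carries a probe that is full under this selection.

Let $s\approx t$ both have full addresses. We show that $s=t$. They agree on $G$ by hypothesis. For an address fluent $X$, take any cut link $\lambda$. Applying (1) to the action $(\lambda,X)$ gives $\lambda_{s(X)}\approx\lambda_{t(X)}$, so $s(X)=t(X)$.

Thus $s$ and $t$ have the same address and the same probe $(W_1,\dots,W_K)$. For each $k$, the set $W_k$ contains a selected option, which has a cut choice link $\lambda$. Applying (1) to $(\lambda,Z_k)$ gives $s(Z_k)=t(Z_k)$. Hence $s=t$.

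It remains to count. Each probe receives at least
$$\frac{2^\ell-|O|}{p}-1\ \ge\ \frac{(1-K^{-2})2^\ell}{p}$$
addresses. At least $(1-K^{-2})p$ probes are full, and each address has $2^{K+1}$ states. So at least $(1-K^{-2})^2\,2^n$ states are pairwise inequivalent. $\square$

*Proof of Theorem 1.* Choose $\beta<1$ with $1/\beta<1+\varepsilon$, and apply Theorem 3. By padding the formula, we may assume that $m$ is large. Apply Lemma 1 and the construction with
$$K=\big\lfloor|F|^{1/(5q+5)}\big\rfloor\ \text{ in setting (a)},\qquad K=\big\lceil(3/\varepsilon)\log m\big\rceil\ \text{ in setting (b)}.$$
Both choices meet the conditions of Lemma 1.

Since $K\le|F|=m^{o(1)}$, we have $2^\ell\le m^{1+o(1)}$. In both settings it follows that $\ell+1\le K$, so $K\le n\le2K$. Also $d=O(\log n)$, so $d<K$ and $2^d=m^{o(1)}$. There are thus at most $m^{1+o(1)}$ actions, and $|M|\le m^{2+o(1)}\le m^3$. The construction takes polynomial time, and Lemma 2 gives the four target blocks.

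If the formula is satisfiable, Lemma 3 gives a homogeneous tree with at most $m^{1+o(1)}\le m^3$ leaves. If it is not, Lemma 4 shows that every $T$-free homogeneous partition has at least
$$(1-8/n^2)2^n\ge(1-1/n)2^n$$
blocks.

In setting (a), $\log n=\Theta((\log m)^\beta)$. Hence $m^3=2^{O((\log n)^{1/\beta})}\le n^{(\log n)^\varepsilon}$.

In setting (b), $m^3\le2^{\varepsilon K}\le2^{\varepsilon n}$. Moreover $2^n=m^{O(1/\varepsilon)}$, so the tables can be written in polynomial time. $\square$

### A Single Action

With stochastic transitions, a slightly smaller gap holds even when there are no decisions to make.

**Theorem 4** *Fix a pattern $T$ independent of $n$, let $0<\varepsilon<1$, and put $g(n)=n^{(\log n)^\varepsilon}$. Consider factored MDPs with one action, size at most $g(n)$, and at most eight target blocks. It is NP-hard to distinguish those having a homogeneous tree with at most $g(n)$ leaves from those in which every $T$-free homogeneous partition has at least $2^n/g(n)$ blocks.*

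*Proof.* Take $M$ from setting (a). Number its actions $0,\dots,2^r-1$, with repetitions if needed, where $2^r\le m^{1+o(1)}$. The new MDP $M'$ has $n'=n+1+r$ fluents. Its states are triples $(s,i,\alpha)$ consisting of a state of $M$, a bit, and an action number. The reward is still $G$, and the transitions are
$$(s,1,\alpha)\to(s,0,\alpha'),\qquad(s,0,\alpha)\to(\alpha(s),0,\alpha').$$
For $0\le j<r$, bit $j$ of $\alpha'$ is independently 1 with probability $2^{2^j}/(1+2^{2^j})$. The probability of $\alpha'$ is then proportional to $2^{\alpha'}$, so *distinct sets of action numbers have distinct probabilities*.

We have $|M'|\le m^{2+o(1)}\le g(n')$. The partition by $(i,G,\chi)$ is homogeneous and has eight blocks. In the Yes case, test $i$ and $\alpha$ and continue with the tree of Lemma 3. This gives a homogeneous tree with at most $m^{2+o(1)}\le g(n')$ leaves.

In the No case, let $P'$ be a $T$-free homogeneous partition of $M'$. Let $P_\alpha$ be the partition it induces on the states $(s,0,\alpha)$, read as a partition of the states of $M$. Each $P_\alpha$ is $T$-free and has $G$ constant on its blocks. Define $\approx$ as in Lemma 4.

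Suppose that two states in one block of $P'$ have successors with first components $s$ and $t$. For each block $B$, the sets
$$\{\alpha':(s,0,\alpha')\in B\}\quad\text{and}\quad\{\alpha':(t,0,\alpha')\in B\}$$
have equal probability, and so are equal. Hence $s\approx t$.

Applied to states with $i=0$, this proves (1). Lemma 4 then gives at least $2^{n-1}$ classes. Applied to states with $i=1$, it shows that $(s,1,0)$ and $(t,1,0)$ lie in different blocks whenever $s\not\approx t$. So $P'$ has at least $2^{n-1}=2^{n'}/2^{r+2}\ge2^{n'}/g(n')$ blocks. $\square$

## Existing Algorithms and Lower Bounds

### Adequate Minimization

The next theorem places no condition on how an algorithm chooses its splits. It may also undo them, or work by some other method. Let $\tau(M)$ be the least number of leaves in a homogeneous tree for $M$.

**Theorem 5** *Let $T$ be a pattern. Suppose that an algorithm, given any deterministic factored MDP, lists the blocks of a $T$-free homogeneous partition.*

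1. *If its running time is polynomial in $|M|+\tau(M)$, then P = NP. If the time is quasi-polynomial in this quantity, then NP has quasi-polynomial time algorithms.*
2. *Assume the Exponential Time Hypothesis (Impagliazzo & Paturi 2001), and suppose that the running time is at most $|M|^{O(1)}2^{n^{O(1)}}$. Then for every $0<\varepsilon<1$, the algorithm returns at least $(1-1/n)2^n$ blocks on infinitely many MDPs with $\tau(M)\le n^{(\log n)^\varepsilon}$.*

*Proof.* Use the instances of setting (a). For the first claim, run the algorithm for the time allowed when $|M|+\tau(M)\le2m^3$. It finishes on Yes instances. It cannot finish on large No instances, because $2^{n-1}$ exceeds every quasi-polynomial in $m$.

If the second claim failed, counting the returned blocks would decide satisfiability for all large formulas. Since $n=m^{o(1)}$, this would take time $2^{m^{o(1)}}$. As $m$ is polynomial in the length of the formula, this contradicts the hypothesis. $\square$

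In the second claim, the bound on $\tau(M)$ cannot be lowered to a fixed polynomial $n^c$. All trees with $n^c$ leaves can be enumerated and tested within the time allowed.

Dean and Givan describe state-space abstraction (Boutilier & Dearden 1994), structured policy iteration (Boutilier, Dearden, & Goldszmidt 1995), and a rectangle-based method of Dietterich and Flann (1995) in terms of non-optimal splitting. Theorem 5 applies to any version of these methods that treats each leaf or rectangle as a block and refines until the partition is homogeneous.

It does not apply when a block may be an arbitrary union of leaves, or when an algorithm computes only a value function. Indeed, our MDPs are trivial to solve. The whole cost comes from the restriction on blocks.

### Noisy Transitions

The instances of Theorems 1 and 4 update some fluents deterministically. Without such updates, the gap in Theorem 1(a) could be decided in quasi-polynomial time.

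**Theorem 6** *Suppose that every probability in the transition trees of a factored MDP lies strictly between 0 and 1, and let $\tau=\tau(M)$. A homogeneous tree with $n^{O(\log\tau)}$ leaves can be found in time $|M|^{O(1)}n^{O(\log\tau)}$.*

*Proof.* Let $p_{X,\alpha}(s)$ be the probability that $X$ is true after action $\alpha$ in state $s$. Let $V$ be the least set of fluents containing those on which a reward depends, and those on which $p_{X,\alpha}$ depends for any $X\in V$ and any $\alpha$. We can compute $V$ in polynomial time, since a tree depends on a fluent exactly when two leaves with different labels have paths that conflict only there.

Let $\Phi(s)$ list the rewards at $s$ and all $p_{X,\alpha}(s)$ with $X\in V$. It depends only on $V$. Any tree that tests only fluents of $V$, and has $\Phi$ constant on its leaves, is homogeneous.

Conversely, take a homogeneous tree and a node testing $X$. The probability that the next state passes through this node is positive and, as a function of the current state, constant on each leaf. The same holds for the node's true child. The ratio of these probabilities is $p_{X,\alpha}$, which is therefore constant on leaves and depends only on tested fluents. The rewards are also constant on leaves. It follows that every fluent of $V$ is tested and that $\Phi$ is constant on leaves. Fixing the fluents outside $V$ gives a tree for $\Phi$ over $V$ with no more leaves.

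It thus suffices to find a small tree for $\Phi$. If one with $\tau$ leaves exists, the procedure of Ehrenfeucht and Haussler (1989) finds one with $n^{O(\log\tau)}$ leaves. It needs only $n^{O(\log\tau)}$ tests of whether the function is constant on a conjunction. Each test takes polynomial time here, by inspecting the leaves of the input trees that are consistent with the conjunction. $\square$

### Earlier Hardness Results

Dean and Givan (1997) show that finding the target partition in DNF is NP-hard, and Givan, Dean, and Greig (2003) show the same for deciding whether it has few blocks. Goldsmith and Sloan (2000) prove that testing homogeneity is $\mathrm{coNP}^{\mathrm{PP}}$-complete for the compact representations they consider. Computing the target partition and testing homogeneity both take polynomial time on tables, so these results do not yield Theorem 1(b).

For explicit models, Even-Dar and Mansour (2003) and Kiefer and Tang (2021) prove NP-hardness for forms of approximate aggregation. Pitt and Warmuth (1993) show that the smallest automaton consistent with a sample cannot be approximated within any polynomial unless P = NP. In those problems the choices come from an error tolerance or from missing data. Our models are exact and fully specified.

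Minimizing an ordinary decision tree is hard to approximate within any constant factor (Sieling 2008), but the procedure of Ehrenfeucht and Haussler gives a quasi-polynomial approximation in quasi-polynomial time. By Theorem 5, homogeneous trees admit no such algorithm unless NP has quasi-polynomial time algorithms.

## Conclusion

Non-optimal splitting always preserves correctness. Unless P = NP, however, no efficient algorithm confined to an incomplete block language can be guaranteed to come near even the best homogeneous tree. For tabulated MDPs and languages containing the conjunctions, the trivial approximation factor $|\mathcal Q|$ is optimal in its exponent.

We have not proved Theorem 1(a) with $g$ polynomial. The same reduction would give this if Theorem 3 held with $\beta=1$, which is a form of the conjecture of Bellare *et al.* (1993).

[^1]: This is the substitution property of Hartmanis and Stearns (1966).

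[^2]: Drawing an assignment from short lists of values is the standard argument for minimization versions of label cover (Arora *et al.* 1997). Dinur and Safra (2004) apply it to the proof systems of Dinur *et al.* The affine hash functions follow Carter and Wegman (1979).
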